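# Trading Time for Monitors in Stealthy Diffusion

Claude

*Autonomous unpublished manuscript*

***Abstract*—Placing $k$ monitors to catch a worm released from an adversarially chosen seed is as hard as set cover. Known algorithms that compete with the optimum therefore use extra monitors, in a number that grows with the number of possible seeds. We ask whether the defender can pay in time instead, and show that under repeated independent cascades it can. We give a constant-factor approximation for worst-case expected detection time with no extra monitors. We also find a sharp threshold: $O(k\log(1/\epsilon))$ monitors come within a factor $3+\epsilon$ of the detection time of the best $k$, while any factor below 3 is NP-hard to achieve even with a logarithmic increase in the budget. As a consequence, a grace period lets $(1+\epsilon)k$ monitors nearly match the optimal protection of any set of targets. This last statement fails for ordinary independent cascades, which separates the two diffusion models.**

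## I. Introduction

Cascade models [1] describe the spread of malware as well as the spread of ideas. A targeted worm differs from a marketing campaign, however, in that it must stay hidden until its work is done. Haghtalab, Laszka, Procaccia, Vorobeychik and Koutsoukos [2] model this as a race. A defender places $k$ monitors, an attacker then picks a seed from a set $\mathcal S$, and the defender wins if the infection reaches a monitor before the target. They study both the independent cascade (IC) model and the repeated independent cascade (RIC) model, in which infected nodes keep trying to infect their neighbors.

They show that the defender's problem is inapproximable even with $(1-\epsilon)k\ln|\mathcal S|$ monitors. In their hard instances, though, the race is decided by a single round. In practice a payload needs time to do its damage, and a slightly late alarm is still valuable. This raises a natural question: *is the dependence on $|\mathcal S|$ the price of detecting the worm quickly, or only the price of detecting it exactly on time?*

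### A. Approach

We relax time in two ways.

1. *Deadlines.* Each seed has a deadline for its expected detection time, which the defender may exceed by a factor called the *stretch*.
2. *Grace periods.* A worm that reaches a target at time $\sigma$ must remain undetected until time $\lambda\sigma$. The case $\lambda=1$ is the game of [2].

The strongest earlier guarantees come from robust submodular optimization. The algorithm of Krause et al. [3], who also study worst-case detection time, and its extensions [4] match the optimum up to an error $\epsilon$ with $O(k\log(|\mathcal S|/\epsilon))$ monitors. Tang [5] studies randomized placements. To our knowledge, no constant-factor approximation for worst-case expected detection time in the RIC model was known, even with $O(k)$ monitors.

For deterministic diffusion, the deadline problem is $k$-supplier with priorities, where classical techniques give a factor of 3 [6], [7]. Ceccarello et al. [8] carry such techniques over to graphs with random edges, measuring each node against one center. Detection time is different, because many distant monitors can together act like one nearby monitor. The center of a star with $d$ slow edges reaches *some* leaf about $d$ times sooner than it reaches any given leaf. Clustering by expected distances misses this effect, and handling it is our main task.

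### B. Results

Sections III and IV concern deadlines in the RIC model. Suppose that some $k$ monitors meet all deadlines.

| Deadlines | Monitors | Stretch | Result |
|---|---|---|---|
| arbitrary | $O(k\ln(2/\epsilon))$ | $3+\epsilon$ | algorithm (Theorem 1) |
| equal | $(1-\epsilon)k\ln\lvert\mathcal S\rvert$ | below $3$ | NP-hard (Theorem 2) |
| equal | $k$ | $O(1)$ | algorithm (Theorem 3) |
| arbitrary | $(1+\epsilon)k$ | $O(1/\epsilon^2)$ | algorithm (Theorem 4) |

Section V returns to the race. For any set of targets, $(1+\epsilon)k$ monitors come within $\gamma$ of the optimal utility under RIC, with a grace factor that depends only on $\epsilon$ and $\gamma$ (Theorem 5). Under IC this is NP-hard for every grace factor (Theorem 6). For a single target, in both models, the dependence on $|\mathcal S|$ disappears exactly at $\lambda=3$ (Theorems 2 and 7).

## II. Model

Let $G=(V,E)$ be an undirected graph on $n$ nodes with edge probabilities $p_e\in[\rho,1]$, where $1/\rho$ is polynomial in $n$. Give the edges independent *delays*. Under RIC, the delay of $e$ is geometric on $\{1,2,\dots\}$ with parameter $p_e$, and we assume that $G$ is connected. Under IC, it is 1 with probability $p_e$ and $\infty$ otherwise.

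Let $T(u,v)$ be the resulting shortest-path distance, and let $T(u,Z)=\min_{z\in Z}T(u,z)$. The infection times from a seed $s$ are jointly distributed as $T(s,\cdot)$. Under RIC, define
$$h(s,Z)=\mathbb E[T(s,Z)],\qquad h(s,\emptyset)=\infty .$$
For nonempty $Z$, this is 0 if $s\in Z$ and lies in $[1,n/\rho]$ otherwise.

Seeds come from $\mathcal S\subseteq V$ and monitors from $\mathcal M\subseteq V$, and $1\le k\le|\mathcal M|$. Deadlines $r_s\ge1$ are *$k$-feasible* if some $M^*\subseteq\mathcal M$ with $|M^*|\le k$ satisfies $h(s,M^*)\le r_s$ for all $s\in\mathcal S$. A set $M$ has *stretch* $\lambda$ if $h(s,M)\le\lambda r_s$ for all $s\in\mathcal S$.

In the race there is a nonempty target set $\mathcal T$, disjoint from $\mathcal S$. The attacker wins if $T(s,\mathcal T)<\infty$ and $T(s,M)\ge\lambda T(s,\mathcal T)$. Let $U_\lambda(M,s)$ be the probability that this does not happen, and let $\mathcal V_\lambda(M)=\min_{s\in\mathcal S}U_\lambda(M,s)$. We write $\mathrm{OPT}_k$ for a set of at most $k$ monitors that maximizes $\mathcal V_1$.

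The RIC model has the following standard *restart property* (compare [9]). Let $\sigma$ be a finite stopping time of the diffusion from $s$, and let $u$ be a node infected by time $\sigma$. Given the history up to $\sigma$, the remaining time $(T(s,Z)-\sigma)^+$ is stochastically at most a fresh copy of $T(u,Z)$. Indeed, later infection attempts are independent of that history, and additional infected nodes only speed up the process.

**Lemma 1.** *Under RIC, for every node $s$ and nonempty $Z,Z'\subseteq V$:*

*(a) $\Pr[T(s,Z)\le\sigma]\cdot h(s,Z)\le\mathbb E[\min\{\sigma,T(s,Z)\}]$ for every finite stopping time $\sigma$;*

*(b) $h(s,Z)\le h(s,Z')+\max_{z\in Z'}h(z,Z)$;*

*(c) $h(s,Z\cup Z')\ge\frac12\min\{h(s,Z),h(s,Z')\}$;*

*(d) $\mathbb E[T(s,Z)^2]\le2h(s,Z)^2$.*

*Proof:* Write $T=T(s,Z)$ and $h=h(s,Z)$. Restarting from $s$ gives $\mathbb E[(T-\sigma)^+]\le\Pr[T>\sigma]\,h$. Since $T=\min\{\sigma,T\}+(T-\sigma)^+$, part (a) follows.

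For (b), restart from the first infected node of $Z'$. For (c), take $\sigma=T(s,Z\cup Z')$. One of the two sets is reached by time $\sigma$ with probability at least $1/2$, and we apply (a) to it. For (d), summing over integers $a\ge0$,
$$\mathbb E[T^2]\le2\sum_a\mathbb E[(T-a)^+]\le2h\sum_a\Pr[T>a]=2h^2.\qquad\blacksquare$$

Taking $\sigma=\lfloor a\rfloor$ in (a) gives, for $s\notin Z$ and real $a\ge0$,
$$\Pr[T(s,Z)\le a]\le a/h(s,Z).\tag{1}$$

We estimate $h$ by simulation. For an accuracy $\xi$, let $\hat h(s,Z)$ be the sample average of $\min\{T(s,Z),H\}$, where $H=\lceil2(n/\rho)^2/\xi\rceil$, and set $\hat h(s,\emptyset)=\infty$. By the restart property, truncation changes the mean by at most $h\Pr[T>H]\le h^2/H\le\xi/2$. By Hoeffding's inequality and a union bound, polynomially many samples give $|\hat h-h|\le\xi$ for all $s$ and all nonempty $Z$ at once, with high probability. Other bounded quantities are estimated in the same way.

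We call an algorithm *efficient* if it succeeds with probability $1-\delta$ in time polynomial in $n$, $\log(1/\delta)$ and the reciprocals of its accuracy parameters. The proofs assume that all estimates are accurate. On infeasible deadlines our algorithms still halt in polynomial time, but may report failure.

## III. Slightly More Monitors: A Threshold at Three

Our algorithm first discards most of the seeds. To build a *$K$-net* with accuracy $\xi$, start with $\mathcal N=\emptyset$ and scan the seeds in non-decreasing order of deadline. Add $s$ to $\mathcal N$ if $\hat h(s,\mathcal N)>(K+\xi)r_s$. This resembles the filtering in [7], except that $s$ is compared with the whole set $\mathcal N$ and not with each member separately.

Let $s_1,\dots,s_N$ be the chosen seeds, with deadlines $r_1\le\dots\le r_N$. The net has two properties.

- **(N1)** $h(s_i,\{s_1,\dots,s_{i-1}\})\ge Kr_i$ for every $i$.
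- **(N2)** A monitor set with stretch $\lambda$ on $\mathcal N$ has stretch $K+2\xi+\lambda$ on $\mathcal S$.

The first holds because $r_i\ge1$. For the second, a discarded seed $s$ reaches the set of earlier net seeds in expected time at most $(K+2\xi)r_s$. Their deadlines are at most $r_s$, so Lemma 1(b) applies.

> **Algorithm 1** DEADLINE MONITORING
>
> **Input:** $G,\mathcal S,\mathcal M,k$, deadlines $(r_s)$, and $\epsilon\in(0,1]$.
>
> 1. Let $\eta=\epsilon/8$ and $\alpha=\eta^2/6$. Build a $(2+\eta)$-net $\mathcal N$ with accuracy $\eta$.
> 2. For $s\in\mathcal N$, let $R_s=\lceil r_s/\eta\rceil$. Let $\hat m_s(M)$ be a sample average of $\min\{T(s,M),R_s\}/R_s$ that is accurate to within $\alpha$ for all $M$.
> 3. Let $g_s(M)=\max\{0,\ \hat m_s(M)-r_s/R_s-\alpha\}$.
> 4. Use Lemma 4 to find $M$ with $g_s(M)\le\alpha$ for all $s\in\mathcal N$.
>
> **Output:** $M$.

**Theorem 1.** *Under RIC, given $k$-feasible deadlines and $\epsilon\in(0,1]$, Algorithm 1 efficiently finds $O(k\ln(2/\epsilon))$ monitors with stretch $3+\epsilon$.*

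The key step is to bound the size of the net independently of $|\mathcal S|$. A seed may have no individual monitor nearby, so we cannot assign seeds to optimal monitors in advance. We assign them separately in each outcome of the delays.

**Lemma 2.** *Suppose that the deadlines are $k$-feasible, and let $N$ be the size of a $K$-net.*

*(a) If $K=2+\eta$ with $0<\eta\le1$, then $N\le72k/\eta^2$.*

*(b) If $K>16$, then $N\le k/(1-4/\sqrt K)$.*

*Proof:* Let $X_i=T(s_i,M^*)$, so that $\mathbb E[X_i]\le r_i$. For $i\ge2$, let $W_i=T(s_i,\{s_1,\dots,s_{i-1}\})$ and $w_i=\mathbb E[W_i]$. By (N1), $w_i\ge Kr_i$.

Fix the delays and group the net seeds by their nearest node of $M^*$, breaking ties in a fixed way. Call the smallest index in each group a *leader*. There are at most $k$ leaders. For any other index $i$, let $p(i)$ be the preceding index in its group. The map $p$ is injective, and the triangle inequality gives
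$$W_i\le X_i+X_{p(i)}.\tag{2}$$

For (a), since $r_{p(i)}\le r_i$, each non-leader satisfies
$$\frac{W_i}{w_i}\le\frac1K\left(\frac{X_i}{r_i}+\frac{X_{p(i)}}{r_{p(i)}}\right).$$
Sum this over the non-leaders, and apply Cauchy–Schwarz to the leaders:
$$\sum_{i\ge2}\frac{W_i}{w_i}\le\frac2K\sum_i\frac{X_i}{r_i}+\Bigl(k\sum_{i\ge2}\frac{W_i^2}{w_i^2}\Bigr)^{1/2}.$$
Take expectations. Jensen's inequality and Lemma 1(d) give $N-1\le2N/K+\sqrt{2kN}$. Hence $N\eta/3\le1+\sqrt{2kN}\le2\sqrt{2kN}$, which proves (a).

For (b), by (2) every non-leader $i$ satisfies at least one of
$$X_i>\sqrt K\,r_i,\qquad X_{p(i)}>\sqrt K\,r_{p(i)},\qquad W_i\le2\sqrt K\,r_i .$$
By Markov's inequality and the injectivity of $p$, each of the first two holds for at most $N/\sqrt K$ indices in expectation. By (1), the third holds for at most $2N/\sqrt K$ in expectation. Thus $N-k\le4N/\sqrt K$. ∎

Running the algorithm of [3] on the net would still cost a factor of $\log k$. To avoid this, we round a fractional solution and repair the violated constraints. The repairs are bounded by a one-sided concentration inequality of the kind proved by Talagrand [10]. We include the short proof.

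**Lemma 3.** *Let $Y$ contain each element of a finite set independently, and let $Y'$ be an independent copy. Let $\mathcal A$ be a family closed under supersets with $\Pr[Y\in\mathcal A]>0$, and let $d(X)=\min_{A\in\mathcal A}|A\setminus X|$. Then*
$$\mathbb E\bigl[2^{d(Y\cup Y')}\bigr]\le1/\Pr[Y\in\mathcal A].$$

*Proof:* We use induction on the size of the ground set, the empty case being trivial. Fix an element $z$, and let $p=\Pr[z\in Y]$ and $q=(1-p)^2$. Let
$$a_0=\Pr[Y\setminus\{z\}\in\mathcal A],\qquad a_1=\Pr[Y\cup\{z\}\in\mathcal A],$$
and let $w=\max\{a_0/a_1,1/2\}\in[1/2,1]$.

Conditioned on $z\in Y\cup Y'$, the expectation is at most $1/a_1$ by induction. Otherwise we may either do without $z$ or add it, so the conditional expectation is at most $\min\{1/a_0,2/a_1\}=1/(wa_1)$. Also, $\Pr[Y\in\mathcal A]\le a_1(p+(1-p)w)$. It therefore suffices to show that
$$(1-q+q/w)\,(p+(1-p)w)\le1 .$$
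The left side is convex in $w$. It equals 1 at $w=1$, and at $w=1/2$ it equals $\frac12\bigl(1+p+(1-p)(1-p^2)\bigr)\le1$. ∎

The next lemma combines this inequality with the multi-objective continuous greedy method [11] and rounding with alteration [12].

**Lemma 4.** *Let $g_1,\dots,g_N:2^{\mathcal M}\to[0,1]$, with $N\le n$, be given by value oracles. Suppose that each $1-g_i$ is non-decreasing and submodular, and that all $g_i$ vanish on one nonempty set $M^*$ of size at most $k$. For $\alpha\in(0,1/2]$, we can efficiently find $M$ with $g_i(M)\le\alpha$ for all $i$ and*
$$|M|=O\Bigl(k\ln\frac{2+N/k}{\alpha}\Bigr).$$

*Proof:* Submodularity gives, for all sets $Y$ and $D$,
$$\sum_{z\in D}\bigl(g_i(Y)-g_i(Y\cup\{z\})\bigr)\ge g_i(Y)-g_i(Y\cup D).\tag{3}$$
Let $\beta=\min\{1/2,k/N\}$ and $\theta=\alpha\beta/2$. For $x\in\mathbb R_{\ge0}^{\mathcal M}$, let $Y_x$ contain each $z$ independently with probability $1-e^{-x_z}$, and let $u_i(x)=\mathbb E[g_i(Y_x)]$.

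We first make every $u_i$ small, starting from $x=0$. Let $\Delta_{iz}=\mathbb E[g_i(Y_x)-g_i(Y_x\cup\{z\})]$. By (3), the uniform distribution $\pi$ on $M^*$ satisfies $\sum_z\pi_z\Delta_{iz}\ge u_i(x)/k$ for all $i$. Estimate each $\Delta_{iz}$ and $u_i(x)$ to within $\zeta=\theta/(8k)$. A linear program then finds a distribution $\pi$ on $\mathcal M$ with
$$\sum_z\pi_z\Delta_{iz}\ge u_i(x)/k-4\zeta\quad\text{for all }i.$$
The set $Y_{x+\pi}$ is distributed as $Y_x$ together with a Poisson(1) number of independent draws from $\pi$. There is at least one draw with probability above $1/2$, so
$$u_i(x+\pi)\le\Bigl(1-\frac1{2k}\Bigr)u_i(x)+2\zeta .$$
After $J=\lceil2k\ln(2/\theta)\rceil$ such updates, $\sum_zx_z=J$ and every $u_i(x)\le\theta/2+4k\zeta=\theta$.

Now let $X$ be the union of two independent copies of $Y_x$. Let $d_i$ be the least number of elements whose addition to $X$ brings $g_i$ down to at most $\alpha/2$. By Markov's inequality, $\Pr[g_i(Y_x)>\alpha/2]\le\beta$. Lemma 3 therefore gives
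$$\mathbb E[d_i]\le\mathbb E[2^{d_i}]-1\le\frac1{1-\beta}-1\le2\beta .$$

For each $i$, extend $X$ greedily until $g_i\le\alpha$. If $d_i=0$, nothing is needed. Otherwise, by (3), each step multiplies $g_i-\alpha/2$ by at most $1-1/d_i$, so $d_i\lceil\ln(2/\alpha)\rceil$ steps suffice. Let $M$ be the union of these extensions. Then
$$\mathbb E|M|\le2J+2\beta N\lceil\ln(2/\alpha)\rceil\le2J+2k\lceil\ln(2/\alpha)\rceil .$$
Repeat the rounding $O(\log(1/\delta))$ times and keep the smallest result. ∎

*Proof of Theorem 1:* The function $1-\hat m_s$ is an average of functions of the form $M\mapsto\max_{z\in M}(1-T(s,z)/R_s)^+$, so it is non-decreasing and submodular. Shifting and truncating from above preserve these properties, so $1-g_s$ has them too. Feasibility gives $g_s(M^*)=0$. Lemmas 2(a) and 4 now bound $|M|$ by $O(k\ln(2/\epsilon))$.

Fix $s\in\mathcal N$. Since $g_s(M)\le\alpha$ and $R_s\le2r_s/\eta$,
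$$\mathbb E[\min\{T(s,M),R_s\}]\le r_s+3\alpha R_s\le(1+\eta)r_s .$$
In particular, $\Pr[T(s,M)>R_s]\le2\eta$, and $M$ is nonempty. Lemma 1(a) with $\sigma=R_s$ gives
$$h(s,M)\le\frac{1+\eta}{1-2\eta}\,r_s\le(1+4\eta)r_s ,$$
where we used $\eta\le1/8$. By (N2), the stretch on $\mathcal S$ is at most $3+7\eta\le3+\epsilon$. ∎

A subdivided version of the reduction in [2] shows that the constant 3 is optimal, just as it is for $k$-supplier [6].

**Theorem 2.** *Fix $\epsilon>0$ and $1\le\lambda<3$. Even when $\rho=1$, it is NP-hard to find at most $(1-\epsilon)k\ln|\mathcal S|$ monitors with stretch $\lambda$, given equal $k$-feasible deadlines. It is also NP-hard to find that many monitors with $\mathcal V_\lambda(M)>0$, given a single target and $\mathcal V_1(\mathrm{OPT}_k)=1$.*

*Proof:* Given a set system on a universe $U$ that has a cover of size $k$, it is NP-hard to find a cover of size $(1-\epsilon)k\ln|U|$ [13]. Make each element a seed and each set a candidate monitor. Fix an integer $L\ge\lambda/(3-\lambda)$. Join each element to each set containing it by a path of length $L$, and to a target $t$ by a path of length $L+1$. All probabilities are 1 and all deadlines are $L$.

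A cover meets the deadlines and has utility 1. If $M$ is not a cover, consider an uncovered seed. Every path from it to $M$ passes through another seed, and so has length at least $3L\ge\lambda(L+1)$. Hence $M$ meets neither requirement. ∎

## IV. No Extra Monitors: A Constant-Factor Approximation

We now enforce the budget. Let $C_0\ge1$ be an absolute constant such that Theorem 1, with $\epsilon=1$, gives at most $C_0k$ monitors with stretch 4.

In a net, each seed is far from the *earlier* seeds. To stay within the budget, we need each seed to be far from *all* the others. A second pass in the opposite direction achieves this, as in the construction of semi-kernels by Chvátal and Lovász [14].

> **Algorithm 2** MONITORING WITHIN BUDGET
>
> **Input:** $G,\mathcal S,\mathcal M,k$, and a common deadline $r$. Estimates $\hat h$ have accuracy 1.
>
> 1. Build a 140-net $\mathcal N'$ of $\mathcal S$. Scanning $\mathcal N'$ in reverse order, build a 140-net $\mathcal N$ of $\mathcal N'$.
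> 2. For each $s\in\mathcal N$ that has a node $z\in\mathcal M$ with $\hat h(s,z)\le33r$, add one such $z$ to $M_1$. Let $\mathcal N_0$ be the rest of $\mathcal N$. If $\mathcal N_0=\emptyset$, return $M_1$.
> 3. For $j=1,\dots,k$, run Algorithm 1 on $\mathcal N_0$ with budget $j$, deadline $8r$ and $\epsilon=1$. Apply Lemma 5 to $\mathcal N_0$ and the result, with $\theta=1/(2C_0)$, to obtain $M_2(j)$.
>
> **Output:** Among the sets $M=M_1\cup M_2(j)$ of size at most $k$, one that minimizes $\max_{s\in\mathcal S}\hat h(s,M)$.

**Theorem 3.** *Under RIC, given equal $k$-feasible deadlines, Algorithm 2 efficiently finds at most $k$ monitors with stretch $O(1)$. Consequently, there is an efficient constant-factor approximation algorithm for*
$$\min_{M\subseteq\mathcal M,\ |M|\le k}\ \max_{s\in\mathcal S}\ \mathbb E[T(s,M)].$$

The first lemma removes monitors at a cost in time.

**Lemma 5.** *Given a set $\mathcal N$ of seeds, a nonempty monitor set $M_0$ and $\theta\in(0,1]$, we can efficiently find $M\subseteq M_0$ with $|M|\le\theta|M_0|+|\mathcal N|$ and $h(s,M)\le(2/\theta)\,h(s,M_0)$ for all $s\in\mathcal N$.*

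*Proof:* Let $\pi_s$ be the distribution of the first node of $M_0$ infected from $s$, with ties broken in a fixed way. Let $\hat\pi_s$ be an empirical distribution within $\theta/2$ of $\pi_s$ on every subset. Minimize $\sum_zy_z$ over $y\in[0,1]^{M_0}$ subject to
$$\sum_z\hat\pi_s(z)\,y_z\ge\theta\qquad\text{for all }s\in\mathcal N .$$
The constant vector $\theta$ is feasible, and a basic optimal solution has at most $|\mathcal N|$ fractional coordinates. Its support $M$ therefore has the claimed size. Moreover, $\hat\pi_s(M)\ge\theta$, so $\pi_s(M)\ge\theta/2$. Apply Lemma 1(a) with $Z=M$ and $\sigma=T(s,M_0)$. ∎

The second lemma shows that a net seed with no optimal monitor nearby costs the optimum at least two monitors on average. This leaves room for the additive term in Lemma 5.

Let $\mathcal N$ be the set built in Step 1. Say that a node $z$ is *near* $s$ if $h(s,z)\le32r$, and note that $h(s,z)=h(z,s)$. Let $\mathcal N_1$ consist of the seeds of $\mathcal N$ that have a node of $M^*$ near them, and let $\mathcal N_2=\mathcal N\setminus\mathcal N_1$. Finally, let
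$$F=\{z\in M^*: z\text{ is near no seed of }\mathcal N,\text{ and }h(z,\mathcal N)\ge16r\}.$$

**Lemma 6.** *We have $|\mathcal N_1|+|F|\le k$ and $|\mathcal N_2|\le|F|/2$. Moreover, $h(s,F)\le8r$ for all $s\in\mathcal N_2$.*

*Proof:* Let $s\in\mathcal N$. By (N1) for the first pass, the expected time from $s$ to the set of earlier members of $\mathcal N$ is at least $140r$. By (N1) for the second pass, the same holds for the later members. Lemma 1(c) gives
$$h(s,\mathcal N\setminus\{s\})\ge70r.\tag{4}$$
Since $64<70$, no node is near two seeds of $\mathcal N$. This proves $|\mathcal N_1|+|F|\le k$.

Fix $s\in\mathcal N_2$, and let $Z_s=\{z\in V:h(z,\mathcal N\setminus\{s\})\le32r\}$. By (4) and Lemma 1(b), $h(s,Z_s)\ge38r$. Let $E_s$ be the event that
$$T(s,M^*)\le4r,\qquad T(s,Z_s)>4r,\qquad T(s,\mathcal N\setminus\{s\})>8r .$$
Markov's inequality and (1) give $\Pr[E_s]\ge1-\frac14-\frac4{38}-\frac8{70}>\frac12$.

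On $E_s$, choose $z_s\in M^*$ with $T(s,z_s)\le4r$. Then $z_s\notin Z_s$, so $h(z_s,\mathcal N\setminus\{s\})>32r$. Also $h(z_s,s)>32r$, because $s\in\mathcal N_2$. Thus $z_s$ is near no seed of $\mathcal N$, and $h(z_s,\mathcal N)\ge16r$ by Lemma 1(c). In other words, $z_s\in F$. It follows that $\Pr[T(s,F)\le4r]\ge1/2$, and so $h(s,F)\le8r$ by (1).

If $E_s$ and $E_{s'}$ both occur for distinct seeds, then $z_s\ne z_{s'}$, since otherwise $T(s,s')\le8r$. Counting these distinct nodes and using (1) again,
$$\frac{|\mathcal N_2|}2\le\sum_{s\in\mathcal N_2}\Pr[E_s]\le\sum_{z\in F}\Pr[T(z,\mathcal N)\le4r]\le\frac{|F|}4 .\qquad\blacksquare$$

*Proof of Theorem 3:* Every seed of $\mathcal N_1$ receives a monitor in Step 2, so $\mathcal N_0\subseteq\mathcal N_2$. If $\mathcal N_0$ is empty, Lemma 6 gives $|M_1|\le|\mathcal N|\le k$.

Otherwise $F$ is nonempty, and we consider the iteration $j=|F|$. By Lemma 6, the deadline $8r$ is $j$-feasible for $\mathcal N_0$. Hence
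$$|M_1\cup M_2(j)|\le\bigl(|\mathcal N|-|\mathcal N_0|\bigr)+\Bigl(\frac{|F|}2+|\mathcal N_0|\Bigr)\le|\mathcal N_1|+|F|\le k .$$

Seeds of $\mathcal N\setminus\mathcal N_0$ are detected in expected time at most $34r$. Seeds of $\mathcal N_0$ are detected in expected time at most $4C_0\cdot4\cdot8r=128C_0r$. Two applications of (N2) bound the stretch on $\mathcal S$ by $128C_0+284$. Selecting the output by $\hat h$ adds at most 2.

For the last claim, the optimum is zero exactly when $\mathcal S\subseteq\mathcal M$ and $|\mathcal S|\le k$, and then we return $\mathcal S$. Otherwise it lies in $[1,n/\rho]$. Run Algorithm 2 for every power of two $r\in[1,2n/\rho]$, and keep the best output according to $\hat h$. ∎

The reverse pass relies on the deadlines being equal. For unequal deadlines, an arbitrarily small relative excess in the budget suffices.

**Theorem 4.** *Under RIC, given $k$-feasible deadlines and $\epsilon\in(0,1]$, we can efficiently find at most $(1+\epsilon)k$ monitors with stretch $O(1/\epsilon^2)$.*

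*Proof:* Build a $K$-net $\mathcal N$ with $K=144/\epsilon^2$ and accuracy 1. By Lemma 2(b), $|\mathcal N|\le k/(1-\epsilon/3)\le(1+\epsilon/2)k$. Take at most $C_0k$ monitors with stretch 4 from Theorem 1, and apply Lemma 5 with $\theta=\epsilon/(2C_0)$. At most $(1+\epsilon)k$ monitors remain. By (N2), their stretch is at most $K+2+16C_0/\epsilon$. ∎

## V. Back to the Race: Grace Periods

Detection time and attack time are correlated, so their expectations do not determine the outcome of the race. Under RIC, however, their ratio controls it well enough.

**Theorem 5.** *There is an absolute constant $C$ with the following property. Under RIC, let $\mathcal T$ be any target set with $v=\mathcal V_1(\mathrm{OPT}_k)>0$, and let $\epsilon\in(0,1]$. We can efficiently find $M$ with $|M|\le(1+\epsilon)k$ such that, for every $\lambda>1$,*
$$\mathcal V_\lambda(M)\ge1-\frac{C}{\epsilon^2(\lambda-1)v}.$$
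*In particular, for $\gamma>0$ and $\lambda=1+C/(\epsilon^2\gamma)$, we have $\mathcal V_\lambda(M)\ge v-\gamma$.*

*Proof:* Lemma 1(a) with $\sigma=T(s,\mathcal T)$ gives $h(s,\mathrm{OPT}_k)\le h(s,\mathcal T)/v$ for every seed $s$. Take estimates $\hat h$ of accuracy $1/2$, which are within a factor of 2 of $h$. The deadlines $r_s=\kappa\,\hat h(s,\mathcal T)$ are then $k$-feasible whenever $\kappa\ge\min\{2/v,n/\rho\}$.

Apply Theorem 4 for every power of two $\kappa\in[1,2n/\rho]$. Among the outputs of size at most $(1+\epsilon)k$, keep one that minimizes $\max_s\hat h(s,M)/\hat h(s,\mathcal T)$. Some feasible $\kappa\le4/v$ is tried, so for an absolute constant $C$,
$$h(s,M)\le\frac{C}{\epsilon^2v}\,h(s,\mathcal T)\qquad\text{for all }s\in\mathcal S.$$

Fix $s$ and let $\sigma=T(s,\mathcal T)$. The attacker wins only if $T(s,M)-\sigma\ge(\lambda-1)\sigma$. Let $T'$ be a copy of $T(s,M)$ that is independent of $\sigma$. By the restart property, and then by (1) conditioned on $T'$,
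$$1-U_\lambda(M,s)\le\Pr\Bigl[\sigma\le\frac{T'}{\lambda-1}\Bigr]\le\frac{h(s,M)}{(\lambda-1)\,h(s,\mathcal T)} .$$
This proves the first claim. The second is trivial if $v\le\gamma$. Otherwise it follows from $1-\gamma/v=(v-\gamma)/v\ge v-\gamma$. ∎

The results of [2] hold for both diffusion models. Theorem 5, in contrast, needs repetition.

**Theorem 6.** *There is a constant $\epsilon_0>0$ such that, under IC, the following is NP-hard. Given an instance with $\mathcal V_1(\mathrm{OPT}_k)\ge1/4$, find $M$ with $|M|\le(1+\epsilon_0)k$ and $\sup_\lambda\mathcal V_\lambda(M)>1/16$.*

*Proof:* For some $\epsilon_0>0$, it is NP-hard to approximate minimum vertex cover in cubic graphs within a factor $1+\epsilon_0$ [15]. Given a cubic graph, make each edge a seed and each vertex a candidate monitor. Join each seed to its two endpoints with probability $1/4$. Attach to each seed a private path of two probability-1 edges that ends in a target.

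A vertex cover has utility at least $1/4$. Now suppose that $M$ is not a cover, and start the diffusion at an uncovered seed. A target is always reached. A monitor is reached only along a simple path of at least three random edges. There are four choices for the first three such edges, so $U_\lambda\le4\cdot4^{-3}=1/16$ for every $\lambda$. Trying every $k$ completes the reduction. ∎

A single target is easier, because a successful worm must pass through one known node. Here we use a theorem of Jiang, Munagala and Wang [16]. There is an absolute constant $c$ such that, given a list of linear orders on $\mathcal M$ and an integer $b\ge1$, one can efficiently choose at most $b$ elements so that no element is ranked above all of them in more than a $c/b$ fraction of the orders.

**Theorem 7.** *Under either model, for a single target $t$ and $\gamma\in(0,1]$, we can efficiently find $O(k/\gamma)$ monitors with $\mathcal V_3(M)\ge\mathcal V_1(\mathrm{OPT}_k)-\gamma$.*

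*Proof:* Each sample of the delays orders $\mathcal M$ by increasing $T(t,\cdot)$, with ties broken in a fixed way. Take enough samples that the frequencies of all events $T(t,z)<T(t,M)$ are accurate to within $\gamma/(2k)$. Apply the theorem of [16] with $b=\lceil2ck/\gamma\rceil$. The resulting set $M$ satisfies $\Pr[T(t,z)<T(t,M)]\le\gamma/k$ for every $z\in\mathcal M$.

Hence $T(t,M)\le T(t,\mathrm{OPT}_k)$ with probability at least $1-\gamma$. On this event, if $T(s,\mathrm{OPT}_k)<T(s,t)<\infty$, then
$$T(s,M)\le T(s,t)+T(t,\mathrm{OPT}_k)\le2T(s,t)+T(s,\mathrm{OPT}_k)<3T(s,t).$$
If $T(s,t)=\infty$, both placements win. So $U_3(M,s)\ge U_1(\mathrm{OPT}_k,s)-\gamma$ for every $s$. ∎

## VI. Generalizations

If every seed can be monitored, the nets themselves are good placements. By Lemma 2(a) and (N2), a $(2+\eta)$-net with accuracy $\eta$ has at most $72k/\eta^2$ nodes and stretch $2+3\eta$. For equal deadlines, Lemma 6 shows that Step 1 of Algorithm 2 alone gives at most $k$ monitors with stretch 284. Neither procedure needs a linear program.

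Symmetry of the network, on the other hand, is essential. If the paths in Theorem 2 are directed away from the seeds, an uncovered seed never reaches a monitor, and the hardness holds for every finite stretch.

## VII. Conclusion

Under repeated independent cascades, a constant factor in detection time replaces the logarithmic factor in the number of monitors. With $O(k)$ monitors the threshold is exactly 3, and for a common deadline a larger constant works with no extra monitors.

Three questions remain open. We have not optimized the constant in Theorem 3, which is far from the lower bound of 3. We have not determined whether unequal deadlines require the extra $\epsilon k$ monitors of Theorem 4. Finally, with many targets our grace factor grows as the error $\gamma$ shrinks, and it would be interesting to know whether a factor near 3 suffices with $O_\gamma(k)$ monitors, as it does for one target.
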